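# Robust Planning with Analogies Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in safety-critical reinforcement learning is to find one policy that performs well in every plausible model of the environment. When different state-action pairs share their unknown dynamics, the best such policy must learn as it acts. Whether its guarantee can be compared with a given threshold has remained open, even for two candidate models. We prove that this problem is undecidable. The Markov Decision Process (MDP) in our proof is fully observed and has a single unknown probability, which is either 1/3 or 2/3. The result covers discounted reward, safety, reachability and average reward, in both the worst-case and the Bayesian sense. The proof uses practice at harmless state-action pairs to control when the agent takes an analogous dangerous one. It also shows that the quantitative termination problem for one-counter MDPs is undecidable.

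## 1 Introduction

Suppose you are a climber carrying a bag of anchors. They all come from one of two batches, one good and one bad, and you do not know which. Every anchor you test near the ground tells you something about the one that must hold you high on the wall. Before you start, you would like to know whether some plan is good enough for both batches.

This is the *threshold problem* for an MDP whose model is fixed but unknown. With one candidate model it is a linear program. With a hidden state that changes over time it is undecidable (Madani et al., 2003). The climber's case lies in between. Raskin and Sankur (2014) showed how to approximate the answer for two models, but the exact question has, to our knowledge, remained open.

We settle it in a model with the analogies of Roderick et al. (2021): outcomes at a harmless state-action pair carry over to an *analogous* dangerous one. They use this to let an agent practise until a risky action is justified. In our construction, the amount of practice still needed is an unbounded integer, so it can serve as a clock. An optimal agent then faces finite-horizon planning problems of every length, and we make their values simulate a computer.

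We make two contributions. First, we prove that the threshold problem is undecidable for two models that differ in one shared probability. The same holds when that probability ranges over an interval. Second, we prove that the sign of a geometrically weighted sum of value-iteration iterates is undecidable. This is the main step, and it also settles the threshold problem for one-counter MDPs.

## 2 Related Work

**Robust and multiple-environment MDPs.** If each state-action pair has its own independent uncertainty set, robust planning reduces to dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). For coupled sets, even evaluating a policy is NP-hard (Wiesemann et al., 2013). For two models, Raskin and Sankur (2014) prove NP-hardness of the quantitative problem and solve a gap version. Chatterjee et al. (2025) decide whether the value is one, and approximate it, for any finite number of models. For parametric MDPs, Winkler et al. (2019) study robust *memoryless* policies, and Arming et al. (2018) treat policies with memory through partially observed MDPs. Hardness for that larger class does not transfer here, since our hidden information is one bit that never changes.

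**Analogies.** Shared dynamics are known to speed up learning (Asadi et al., 2019; Dann et al., 2020) and to make it safe (Roderick et al., 2021). The last of these copies confidence intervals between analogous pairs and then plans as if the intervals were independent. It does not consider exact planning with the coupling kept.

**Computing with Bellman operators.** Piecewise-linear maps can simulate Turing machines (Koiran et al., 1994; Siegelmann and Sontag, 1995). Balaji et al. (2019) prove that finite-horizon planning is EXPTIME-complete. We borrow their device of removing subtraction by adding a common offset to all values.

The closest work is by Piribauer and Baier (2024). They show that several threshold problems, including termination of one-counter MDPs (Brázdil et al., 2010), are as hard as the Positivity problem for linear recurrences, whose decidability is open. We borrow their devices of storing a number as a difference of two values and drawing the horizon at random. Their threshold is a computable rational because their recurrence is linear. A universal computation is nonlinear, and our new step is to make its offset cancel exactly.

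## 3 Problem Setup

An MDP has finitely many states and actions, an initial state, and known rational rewards $R(s,a)$. A policy may randomize and may depend on the whole history. In particular, every learning algorithm is a policy.

**Analogies.** We use the simplest case of the analogies of Roderick et al. (2021).

**Definition 1.** In a **one-coin MDP**, some state-action pairs are *tosses*. A toss leads to its *slip* successor with probability $\theta$ and to its *hold* successor otherwise. All other transition probabilities are known rationals. The number $\theta$ is common to all tosses, fixed, and hidden.

In their terminology, any two tosses are analogous at distance zero.

**Values.** Let $J(\pi,\theta)=\mathbb E^\pi_\theta\sum_{t\ge0}\gamma^tR(s_t,a_t)$.

**Definition 2.** The **two-model**, **interval** and **Bayesian** values are, respectively,

$$\sup_\pi\min_{\theta\in\{1/3,2/3\}}J(\pi,\theta),\qquad \sup_\pi\inf_{\theta\in[1/3,2/3]}J(\pi,\theta),\qquad \sup_\pi\frac{J(\pi,1/3)+J(\pi,2/3)}2 .$$

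**Safety.** We define the same three values when $J$ is the probability of never entering a dangerous state, the probability of reaching a goal, or the long-run average reward.

## 4 The Rehearsal Construction

Start from a known, reward-free MDP with state set $I$, rational kernel $P$ and Bellman operator

$$(\Phi v)(i)=\max_a\sum_jP(i,a,j)v(j).$$

Fix $i_0\in I$, a rational vector $u\in[-\frac14,\frac14]^I$ and a rational $\gamma\in(0,1]$. Put $\beta=\gamma^2/6$ and $\mu=\beta^2$.

**States of the construction.** There is an absorbing *sink*. To *pay* $r$ means to enter a state whose only action gives reward $r$ and leads to the sink. All other rewards are zero. The one-coin MDP $M(P,i_0,u)$ has the following parts.

- **Start.** Move to Warm-up, Hedge or Audit, each with probability $1/3$.
- **Warm-up.** With probability $1/2$, move to $i_0$. Otherwise move to a toss, where a slip returns to Warm-up and a hold leads to the sink.
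- **Rehearsal.** At $i\in I$, the agent may take any action $a$ of $P$. For each $j$, this leads with probability $P(i,a,j)/4$ to a toss labelled $j$. With the remaining probability $3/4$ it leads to the sink. At toss $j$, a hold leads to $j$ and a slip to the sink.
- **Commit.** At $i\in I$, the agent may instead take a toss that pays $(-7-u_i)/\gamma$ on a slip and $(8+2u_i)/\gamma$ on a hold.
- **Hedge.** The agent chooses between two tosses. One pays $12/\gamma$ on a slip and $-12/\gamma$ on a hold. The other pays the opposite.
- **Audit.** Toss twice, then pay
$$\gamma^{-2}\Big(50\cdot\mathbf 1\{\text{slip, then hold}\}-\frac{100}{9}-\frac{\gamma}{4(1-\mu)}\Big).$$

**How evidence sets the horizon.** The warm-up and rehearsal tosses never cause a loss, but they are analogous to the dangerous toss in Commit. After $n$ warm-up slips, the best time to commit is after exactly $n$ rehearsal holds. The agent spends those $n$ steps steering towards a state with large $u_i$. Hedge and Audit serve only to make the three values coincide at a convenient number.

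**Lemma 1.** All three values of $M(P,i_0,u)$ equal

$$\frac{\gamma^2}{12}\sum_{n\ge0}\mu^n(\Phi^nu)(i_0),$$

and one policy attains all three.

**What value iteration computes.** We choose $P$ so that differences between coordinates of $\Phi^nu$ encode step $n$ of a counter machine. Each test made by the machine adds an unwanted offset to every coordinate. We arrange that the time of the next successful test is known in advance, and subtract its discounted cost beforehand. Appendix B gives the details.

**Lemma 2.** There is a $\Sigma_1$-complete set $\mathcal H$ of positive integers with the following property. For every rational $\mu\in(0,1)$ there are a finite MDP $P$, states $h^+,h^-\in I$, and a computable map from positive integers $c$ to rational vectors $v^c\in[-1,1]^I$, such that

$$\sum_{n\ge0}\mu^n(\Phi^nv^c)(h^\pm)=\pm\sigma(c).$$

Here $\sigma(c)>0$ if $c\in\mathcal H$, and $\sigma(c)=0$ otherwise.

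## 5 Theoretical Results

Recall that the halting problem is $\Sigma_1$-complete and its complement is $\Pi_1$-complete.

**Theorem 1.** Fix a rational $\gamma\in(0,1)$, and let $V$ be any of the three values of a one-coin MDP. Deciding whether $V>0$ is $\Sigma_1$-complete. Deciding whether $V\ge0$ is $\Pi_1$-complete. Each remains so for one fixed choice of states, actions and transitions, with only the rewards as input.

**Theorem 2.** Fix a rational $\delta\in(0,1)$. It is undecidable whether a one-coin MDP has a policy that, for both $\theta=1/3$ and $\theta=2/3$, avoids the dangerous state forever with probability at least $1-\delta$. The same holds with strict inequality, for the interval and Bayesian versions, and for reachability and average reward.

**Corollary 1.** No algorithm returns, for every discounted one-coin MDP, a first action of a policy attaining the Bayesian value.

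In a *one-counter MDP*, the model is known and each transition adds $-1$, $0$ or $1$ to a counter. The run *terminates* when the counter reaches zero.

**Corollary 2.** It is undecidable whether a one-counter MDP, started with counter one, has a policy that terminates with probability at least $2/7$. The same holds with strict inequality.

These results concern exact thresholds. The discounted values can be computed to any additive accuracy, as the proof of Theorem 1 shows. The theorem is sharp in two other respects. With one model the problem is a linear program. With a separate bias for each toss, the worst-case value is that of a finite turn-based stochastic game and can be computed exactly.

The hardness claims follow by combining Lemmas 1 and 2. The central step is Lemma 5, which shows that the offsets cancel. Full proofs are in Appendix C.

## 6 Conclusion

We showed that one hidden bit, shared between harmless and dangerous state-action pairs, makes exact robust and Bayesian planning undecidable. A general planner that exploits analogies must therefore approximate the value, relax the coupling, or restrict its policies. Our instances are large and have irreversible transitions. It would be interesting to identify natural subclasses in which exact planning is possible.

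## References

- Arming, Bartocci, Chatterjee, Katoen and Sokolova (2018). Parameter-independent strategies for pMDPs via POMDPs. *QEST*.
- Asadi, Talebi, Bourel and Maillard (2019). Model-based reinforcement learning exploiting state-action equivalence. *ACML*.
- Balaji, Kiefer, Novotný, Pérez and Shirmohammadi (2019). On the complexity of value iteration. *ICALP*.
- Brázdil, Brožek, Etessami, Kučera and Wojtczak (2010). One-counter Markov decision processes. *SODA*.
- Chatterjee, Doyen, Raskin and Sankur (2025). The value problem for multiple-environment MDPs with parity objective. *ICALP*.
- Conway (1987). FRACTRAN: a simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*.
- Dann, Mansour, Mohri, Sekhari and Sridharan (2020). Reinforcement learning with feedback graphs. *NeurIPS*.
- Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
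- Koiran, Cosnard and Garzon (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*.
- Madani, Hanks and Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*.
- Minsky (1967). *Computation: Finite and Infinite Machines*.
- Nilim and El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- Piribauer and Baier (2024). Positivity-hardness results on Markov decision processes. *TheoretiCS*.
- Raskin and Sankur (2014). Multiple-environment Markov decision processes. *FSTTCS*.
- Roderick, Nagarajan and Kolter (2021). Provably safe PAC-MDP exploration using analogies. *AISTATS*.
- Siegelmann and Sontag (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*.
- Tarski (1951). *A Decision Method for Elementary Algebra and Geometry*.
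- Wiesemann, Kuhn and Rustem (2013). Robust Markov decision processes. *Mathematics of Operations Research*.
- Winkler, Junges, Pérez and Katoen (2019). On the complexity of reachability in parametric Markov decision processes. *CONCUR*.

## Appendix A: Definitions and Useful Facts

A *fraction program* is a list $n_1/d_1,\dots,n_m/d_m$ of positive fractions in lowest terms. Given a positive integer, it repeatedly multiplies by the first fraction that gives an integer. It halts when there is none.

**Fact 1** (Minsky, 1967; Conway, 1987). Fraction programs simulate register machines. In particular, some fraction program has a $\Sigma_1$-complete set $\mathcal H$ of halting inputs.

We fix such a program.

**Fact 2** (Tarski, 1951). The first-order theory of the ordered field of real numbers is decidable.

**Fact 3** (backward induction). The maximum of $\mathbb E[u_{i_n}]$ over policies in $P$ started at $i_0$ is $(\Phi^nu)(i_0)$. The operator $\Phi$ commutes with positive scaling and with adding a constant.

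## Appendix B: Methodology

### B.1 The sweep machine

A configuration is a triple $(q,a,b)$, consisting of a control state and two nonnegative counters. Each control state is a *tick* or a *swap*. The transitions are

$$(q,a,b)\mapsto\begin{cases}(\mathrm{next}(q),\,a-1,\,b+e(q))&q\text{ a tick},\ a\ge2,\\ (\mathrm{end}(q),\,0,\,b+e(q))&q\text{ a tick},\ a=1,\\ (\mathrm{next}(q),\,b,\,0)&q\text{ a swap}.\end{cases}$$

Let $p=d_1\cdots d_m$. The control states are as follows.

| $q$ | kind | $e(q)$ | $\mathrm{next}(q)$ | $\mathrm{end}(q)$ |
|---|---|---|---|---|
| copy, halt | swap | | $C_0$ | |
| $\mathrm{mul}_j$ | swap | | $M_{j,0}$ | |
| $C_r$, $r\in\mathbb Z_p$ | tick | $1$ | $C_{r+1}$ | $\mathrm{mul}_j$ for the first $j$ such that $d_j$ divides $r+1$; halt if there is none |
| $M_{j,r}$, $r\in\mathbb Z_{d_j}$ | tick | $n_j\mathbf 1\{r=0\}$ | $M_{j,r+1}$ | copy |

On input $c$, the machine starts at $(\mathrm{copy},0,c)$. Write $(q_t,a_t,b_t)$ for its configuration at time $t$.

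### B.2 Computing one step with gates

Let $N$ be the number of control states, and put

$$K=100N^2,\qquad\lambda=\mu/K.$$

Encode $(q,a,b)$ as the vector $\xi=(s,x,y,w)$, where $s$ is the indicator vector of $q$ and

$$x=2^{-a},\qquad y=2^{-b},\qquad w=\lambda^b.$$

The coordinate $w$ is used only to pay for tests in advance. Let $\xi_t$ be the code at time $t$.

Write $o=\sum_qs_q$ and $(z)_+=\max(z,0)$. The *gates* are the following functions on $\mathbb R^{N+3}$:

$$X_q=(x+s_q-o)_+,\qquad Y_q=(y+s_q-o)_+\qquad\text{for every }q,$$

$$W_q=(w+s_q-o)_+,\qquad Z_q=(4x+3s_q-4o)_+\qquad\text{for ticks }q\text{ only}.$$

Define $F(\xi)=(s',x',y',w')$ by

$$\begin{aligned}
s'_r&=\sum_{q:\,\mathrm{next}(q)=r}s_q+\sum_{q\text{ tick}}\big(\mathbf 1\{\mathrm{end}(q)=r\}-\mathbf 1\{\mathrm{next}(q)=r\}\big)Z_q,\\
x'&=\sum_{q\text{ tick}}2X_q+\sum_{q\text{ swap}}Y_q,\\
y'&=\sum_{q\text{ tick}}2^{-e(q)}Y_q+\sum_{q\text{ swap}}s_q,\\
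w'&=\sum_{q\text{ tick}}\lambda^{e(q)}W_q+\sum_{q\text{ swap}}s_q.
\end{aligned}$$

The *offset function* is

$$g(\xi)=2\Big(\sum_{\text{gates }G}G(\xi)-x-y-w\Big).$$

Both $F$ and $g$ are positively homogeneous.

### B.3 From gates to an MDP

Let $f$ be $g$, or $g\pm F_k$ for a coordinate $k$. Every gate has a coefficient in $[-2,2]$ in $F_k$. Hence $f$ is a linear form plus a combination of gates with coefficients in $[0,4]$.

Since these coefficients are nonnegative, $f$ is the maximum of a finite set $\mathcal L(f)$ of rational linear forms. Each form is obtained by replacing every gate either by its argument or by zero.

There are at most $4N$ gates, and the argument of each has $\ell_1$ norm at most $4N+1$. So every $\ell\in\mathcal L(f)$ satisfies

$$\|\ell\|_1\le N+6+16N(4N+1)\le K.$$

This bound uses only $\lambda\le1$, so defining $\lambda$ from $K$ is not circular.

The MDP $P$ has a state $0$, and two states $k^+,k^-$ for each coordinate $k$. The actions at $0$ are the forms in $\mathcal L(g)$, and those at $k^\pm$ are the forms in $\mathcal L(g\pm F_k)$. For each $j$ with $\ell_j\neq0$, action $\ell$ moves to $j^{\operatorname{sign}\ell_j}$ with probability $|\ell_j|/K$. It moves to $0$ with the remaining probability.

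Finally, set $v^c(0)=0$ and $v^c(k^\pm)=\pm\xi_{0,k}$. Let $h$ be the coordinate $s_{\mathrm{halt}}$. The kernel $P$ does not depend on $c$.

## Appendix C: Proofs

We first derive the results of Section 5 from Lemmas 1 and 2. We then prove those lemmas.

**Proof of Theorem 1.**

*Hardness.* Apply Lemma 2 with $\mu=\gamma^4/36$. By Lemma 1 and Fact 3, all three values of $M(P,h^\pm,v^c/4)$ equal $\pm\gamma^2\sigma(c)/48$. With $h^+$, we have $V>0$ exactly when $c\in\mathcal H$. With $h^-$, we have $V\ge0$ exactly when $c\notin\mathcal H$. Only the Commit payoffs depend on $c$.

*Membership.* Truncating at horizon $T$ changes $V$ by at most $\gamma^T\max|R|/(1-\gamma)$. A horizon-$T$ policy is a finite vector of probabilities, and its return is a polynomial in that vector and $\theta$. By Fact 2, the truncated value can be compared with any rational. So $V$ can be computed to any accuracy, and both $V>0$ and $V<0$ are semidecidable. ∎

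**Proof of Theorem 2.** Use the same instances with $\gamma=1$. Every policy reaches the sink almost surely. A run collects at most one payoff $r$, and $|r|\le50$. Treat a direct move to the sink as a payoff of zero.

Let $\eta=\min(\delta,1-\delta)/100$. Make the state paying $r$ move to an absorbing goal with probability $1-\delta+\eta r$, and to an absorbing dangerous state otherwise. Give reward one at the goal and zero elsewhere. The safety probability, the reachability probability and the average reward then all equal $1-\delta+\eta J(\pi,\theta)$.

Each of the three values is therefore $1-\delta\pm\eta\sigma(c)/48$, and it is attained. The minus sign gives the non-strict claim and the plus sign gives the strict one. ∎

**Proof of Corollary 1.** Take disjoint $\Sigma_1$ sets $E_1,E_2$ that no computable set separates. Let $c_1,c_2$ be many-one reductions of them to $\mathcal H$. Given $k$, build an MDP whose first action $j\in\{1,2\}$ enters $M(P,h^+,v^{c_j(k)}/4)$. If $k\in E_j$, action $j$ has positive Bayesian value and the other has value zero. An algorithm returning an optimal action would therefore separate $E_1$ from $E_2$. ∎

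**Proof of Corollary 2.** Apply Lemma 2 with $\mu=1/8$. The initial state increments the counter and repeats with probability $1/2$. Otherwise it moves to $h^\pm$. Add a trap state in which the counter never changes. At $i\in I$ there are two kinds of action.

- An action $a$ of $P$ decrements and moves to $j$ with probability $P(i,a,j)/4$. With probability $3/4$ it enters the trap without decrementing.
- A further action, *stop*, enters the trap, and decrements on the way with probability $\frac12+\frac14v^c(i)$.

With counter one, stopping is optimal, because it terminates with probability at least $1/4$. With a larger counter, stopping never terminates. By induction and Fact 3, the optimal probability at $i$ with counter $n+1$ is $4^{-n}\big(\frac12+\frac14(\Phi^nv^c)(i)\big)$, and it is attained.

That counter value is drawn with probability $2^{-n-1}$. Summing over $n$ gives the optimum $2/7\pm\sigma(c)/8$. ∎

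### C.1 Proofs about the rehearsal

**Proof of Lemma 1.** Write $J=\frac\gamma3(J_{\rm W}+J_{\rm H}+J_{\rm A})$, where the terms are the returns from Warm-up, Hedge and Audit. A policy can choose its behaviour in these branches separately.

The expected payoff of committing at $i$, discounted to the time of committing, is

$$D_i(\theta)=\theta(-7-u_i)+(1-\theta)(8+2u_i).$$

Thus $D_i(1/3)=3+u_i$ and $D_i(2/3)=-2$. On $[1/3,2/3]$ we have $|D_i|\le4$ and $|D_i'|\le16$.

A history ending in $I$ is determined by the number $n$ of warm-up slips and a state-action path in $P$. So a policy in this branch amounts to one rule $\pi_n$, for each $n$, that controls $P$ and chooses a stopping time $\kappa$. Therefore

$$J_{\rm W}(\pi,\theta)=\frac\gamma2\sum_{n\ge0}\Big(\frac{\gamma^2\theta}2\Big)^n\,\mathbb E^{\pi_n}\Big[\Big(\frac{\gamma^2(1-\theta)}4\Big)^{\kappa}D_{i_\kappa}(\theta)\Big].\tag{1}$$

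The expectation is taken in $P$, whose law does not involve $\theta$. Paths with $\kappa=\infty$ contribute zero.

*The Bayesian value.* Averaging (1) over $\theta=1/3$ and $\theta=2/3$ gives

$$\frac\gamma4\sum_{n\ge0}\beta^n\,\mathbb E^{\pi_n}\big[\beta^\kappa(3+u_{i_\kappa}-2^{\,n-\kappa+1})\big].$$

If a path stops before time $n$, continue it with arbitrary actions so that $i_n$ is defined. We claim that the bracket is always at most $\beta^n(1+u_{i_n})$, a quantity that is at least $\frac34\beta^n$.

- If $\kappa<n$, the bracket is negative.
- If $\kappa=n$, equality holds.
- If $\kappa>n$, the bracket is at most $\frac{13}4\beta^{n+1}\le\frac{13}{24}\beta^n$.

By Fact 3, the largest possible expectation is $\beta^n(1+(\Phi^nu)(i_0))$. It is attained by steering optimally and stopping at time $n$. Let $\pi^*$ do this for every $n$. Its average return is

$$\frac{\gamma}{4(1-\mu)}+\frac\gamma4\sum_{n\ge0}\mu^n(\Phi^nu)(i_0).$$

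In the other two branches,

$$J_{\rm H}=12\rho(2\theta-1),\qquad J_{\rm A}=50\Big(\theta(1-\theta)-\frac29\Big)-\frac\gamma{4(1-\mu)},$$

where the agent selects any $\rho\in[-1,1]$ by randomizing. Over the two endpoints, $J_{\rm H}$ averages to zero and $J_{\rm A}$ equals $-\gamma/(4(1-\mu))$. This gives the stated Bayesian value. It is an upper bound on the other two values.

*The two-model value.* By (1), $|J_{\rm W}|\le4$. So we may choose

$$\rho=\tfrac18\big(J_{\rm W}(\pi^*,1/3)-J_{\rm W}(\pi^*,2/3)\big).$$

The returns at the two endpoints are then equal, so each equals the Bayesian value.

*The interval value.* It suffices to show that $J(\pi,\cdot)$ is concave on $[1/3,2/3]$, since its minimum is then at an endpoint.

By (1), $J_{\rm W}$ is a combination of functions $\psi D_i$, where $\psi(\theta)=\theta^n(1-\theta)^k$. The weights are nonnegative, do not depend on $\theta$, and sum to at most one. With $d=n+k$,

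$$|\psi'|\le d(2/3)^{d-1}\le\tfrac43,\qquad|\psi''|\le d(d-1)(2/3)^{d-2}\le6.$$

Hence $|(\psi D_i)''|\le6\cdot4+2\cdot\frac43\cdot16<100$, while $J_{\rm A}''=-100$. So $J_{\rm A}$ and every $\psi D_i+J_{\rm A}$ are concave. The function $J_{\rm W}+J_{\rm A}$ is a convex combination of these, and $J_{\rm H}$ is affine. ∎

### C.2 Proofs about value iteration

We first check that the sweep machine runs the fraction program.

**Lemma 3.** On every input $c\ge1$, the run has infinitely many swaps. At each swap $a=0$ and $b\ge1$, and at each tick $a\ge1$. The run visits halt exactly when $c\in\mathcal H$.

*Proof.* A swap with $b\ge1$ is followed by exactly $b$ ticks and then another swap.

After copy or halt, these ticks rebuild the value $b$. The last of them is $C_{b-1}$, so the next swap is $\mathrm{mul}_j$ for the first $j$ such that $d_j$ divides $b$. It is halt if there is no such $j$.

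After $\mathrm{mul}_j$, exactly $b/d_j$ of the ticks add $n_j$. So the next swap is $(\mathrm{copy},0,bn_j/d_j)$. The claims follow by induction. ∎

**Lemma 4.** For every $t$, we have $F(\xi_t)=\xi_{t+1}$ and

$$\tfrac12g(\xi_t)=\mathbf 1\{q_t\text{ a tick},\ a_t=1\}-\lambda^{b_t}\mathbf 1\{q_t\text{ a swap}\}.$$

*Proof.* At $\xi_t$ we have $o=1$ and $x,y,w\in[0,1]$. Hence $X_q=xs_q$, $Y_q=ys_q$ and $W_q=ws_q$.

If $s_q=0$, then $Z_q=(4x-4)_+=0$. If $s_q=1$ for a tick $q$, then $a_t\ge1$ and $Z_q=(4x-1)_+=\mathbf 1\{a_t=1\}$. Substituting these values into $F$ gives the transition rule of Appendix B.1.

The $X$ gates sum to $x$ and the $Y$ gates sum to $y$. The $W$ gates sum to $w$ at a tick and to zero at a swap. This gives the formula for $g$. ∎

The next lemma says that each swap pays exactly for the test that ends the following sweep.

**Lemma 5.** For every input, $\sum_{t\ge0}\lambda^tg(\xi_t)=0$.

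*Proof.* The series converges absolutely, since $|g(\xi_t)|\le2$. The run begins with a swap, so it splits into blocks, each consisting of a swap and the ticks after it.

Consider a block whose swap occurs at time $t$ with counter $b$. Its only tick with $a=1$ occurs at time $t+b$. By Lemma 4, the block contributes

$$2\big(-\lambda^t\lambda^b+\lambda^{t+b}\big)=0.\qquad∎$$

**Proof of Lemma 2.** Write $[z,\xi]$ for the vector with value $z$ at state $0$ and value $z\pm\xi_k$ at $k^\pm$. Its expectation under action $\ell$ is $z+\ell(\xi)/K$. Maximizing over the actions at each state gives

$$\Phi[z,\xi]=\big[z+g(\xi)/K,\ F(\xi)/K\big].$$

We have $v^c=[0,\xi_0]$. By homogeneity and Lemma 4,

$$\Phi^nv^c=[z_n,K^{-n}\xi_n],\qquad z_n=\sum_{t<n}K^{-t-1}g(\xi_t).$$

Exchanging absolutely convergent sums and using $\lambda=\mu/K$, we obtain

$$\sum_{n\ge0}\mu^nz_n=\frac\lambda{1-\mu}\sum_{t\ge0}\lambda^tg(\xi_t),$$

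which is zero by Lemma 5. Therefore

$$\sum_{n\ge0}\mu^n(\Phi^nv^c)(h^\pm)=\pm\sum_{n\ge0}\lambda^n\mathbf 1\{q_n=\mathrm{halt}\}.$$

Let $\sigma(c)$ be the sum on the right. By Lemma 3, it is positive if $c\in\mathcal H$ and zero otherwise. ∎
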